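\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Corr}{Corr}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathbb B}

\title{\bfseries\sffamily Global Solutions of Nonconvex Bilevel Problems\\ under the Lower-Level Gradient PL Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilevel problems with a nonconvex lower level $g$ are often relaxed by replacing lower-level optimality with $\nabla_yg=0$. Abolfazli, Sharifi, Fazlyab and Yazdandoost Hamedani obtain their faster rate for KKT points of this relaxation by assuming that $\|\nabla_yg\|^2$ satisfies the Polyak--{\L}ojasiewicz (PL) inequality jointly in both variables. We ask what this assumption implies for the original problem. Although it permits many spurious lower-level minima, we show that for smooth coercive $g$ the original problem can be solved to \emph{global} optimality with a number of oracle calls \emph{independent of the lower-level dimension}. With $n$ upper-level variables and condition number $\kappa$, a deterministic method needs $C(n,\kappa)\epsilon^{-n/2}$ gradients and Hessian-vector products. The exponent $n/2$ is optimal, and $C(n,\kappa)\ge2^{n\kappa^{\Omega(1)}}$ is necessary for large $\kappa$, even for randomized methods. Our constant is $2^{\mathcal O(\kappa^2)}$ for $n=1$ and doubly exponential in $\kappa$ for $n\ge2$. The analysis rests on a rigidity theorem: under coercivity, the assumption forces the linear independence constraint qualification at every lower-level stationary point.
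\end{abstract}

\section{Introduction}
In bilevel optimization, a leader chooses $x$ and a follower responds by minimizing an objective that depends on $x$. In applications such as pricing and hyperparameter tuning, the leader may have a few variables while the follower has very many. We consider the optimistic problem
\begin{equation}\label{eq:blo}\tag{BLO}
f^\star:=\min_{x\in\mathcal X,\ y\in\mathcal Y^\star(x)}f(x,y),\qquad \mathcal Y^\star(x):=\argmin_{y\in\R^m}g(x,y),
\end{equation}
where $\mathcal X\subset\R^n$ is nonempty and compact and neither $f$ nor $g$ is convex. A common relaxation minimizes $f$ over the stationary set
\[
\M:=\{(x,y)\in\R^{n+m}:h(x,y)=0\},\qquad h:=\|\nabla_yg\|^2 .
\]
Abolfazli et al.~\cite{source} find an $\epsilon$-KKT point of this relaxation in $\mathcal O(\epsilon^{-3/2})$ iterations under a \emph{regularity condition}, which they also call the lower-level gradient PL assumption: for some $\sigma>0$,
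\begin{equation}\label{eq:reg}\tag{Reg}
\tfrac12\|\nabla h(x,y)\|\ge\sigma\|\nabla_yg(x,y)\|\qquad\text{for all }(x,y).
\end{equation}
Here $\nabla h$ includes the derivative in $x$. As a result, \eqref{eq:reg} does not make the relaxation exact.

\textbf{A tilted double well:} Let $W(y)=y^2/2+2e^{-y^2/2}$, whose minimizers are $\pm y_*$ with $y_*=\sqrt{2\ln2}$. Take $g=W(y)-xy$, $f=x^2+y^2$ and $\mathcal X=[-1,1]$. Then \eqref{eq:reg} holds with $\sigma=1$. The relaxation is solved by $(0,0)$, where $y$ is a local \emph{maximizer} of $g(0,\cdot)$. Every feasible point of \eqref{eq:blo} has $|y|\ge y_*$.

This raises our question: \emph{does \eqref{eq:reg} help to solve \eqref{eq:blo} itself?}

\subsection{Existing Approaches for Nonconvex Lower Levels}
\textbf{Local Methods:} If $g(x,\cdot)$ is PL, its stationary points are global minimizers, and local methods are well understood \cite{galet,cxz}. Global guarantees are available when a penalty function combining $f$ and $g$ satisfies PL-type conditions \cite{xiaochen}. For more general lower levels, Zhang et al.~\cite{probe} reach points at which $y$ is approximately second-order stationary. Such a guarantee does not distinguish among lower-level local minima.

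\textbf{Global Methods:} Bounding schemes \cite{mitsos} and discretization of the lower level \cite{disc} do distinguish among them, by searching the space of $y$. Without further structure, this costs $2^{\Omega(m)}$ oracle calls. The standard argument \cite{ny} subtracts from $\|y\|^2/2$ a bump of height $1$ and radius $1/2$, centered at one of $2^{\Omega(m)}$ unit vectors with mutual distances at least $1$. For hardness of polynomial bilevel programs, see \cite{bolte}.

\subsection{Related Works}
Minimizers of a $C^2$ PL function form a manifold \cite{rb}. For smooth globally PL functions on Euclidean space this manifold is contractible, and hence a point if it is compact \cite{bcr}. That last statement corresponds to the case $n=0$ of our Theorem~\ref{thm:rigid}. Our extension uses the rank computation for clean phase functions \cite{dg} and the argument of Borel and Serre \cite{bs} that Euclidean space has no nontrivial compact fibration.

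Finding all solutions of a system by following a curve through them goes back to Branin \cite{branin}. Diener \cite{diener} gave a sufficient condition for such curves to be connected, which is the closest precursor of our method. Covering an implicitly defined manifold by predictor--corrector steps is also classical \cite{henderson}. We know of no earlier complexity bound for these methods that is independent of the number of equations. Table~\ref{tab} compares the guarantees for bilevel problems.

\begin{table}[t]\centering\small
\begin{tabular}{llll}\toprule
\textbf{Result}&\textbf{Lower level}&\textbf{Output}&\textbf{Complexity}\\\midrule
\cite{galet,cxz}&PL and further conditions&stationary point&$\tilde{\mathcal O}(\epsilon^{-1})$\\
\cite{source}&\eqref{eq:reg}&KKT point of relaxation&$\mathcal O(\epsilon^{-3/2})$\\
\cite{mitsos}&nonconvex&global solution&exponential in $m$\\
Theorem~\ref{thm:upper}, $n=1$&\eqref{eq:reg}, coercive&global solution&$2^{\mathcal O(\kappa^2)}\epsilon^{-1/2}$\\
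Theorem~\ref{thm:upper}, any $n$&\eqref{eq:reg}, coercive&global solution&$2^{n2^{\mathcal O(\kappa^2)}}\epsilon^{-n/2}$\\
Theorem~\ref{thm:lower}&\eqref{eq:reg}, coercive&global solution&$\ge2^{n\kappa^{\Omega(1)}}\epsilon^{-n/2}$\\\bottomrule
\end{tabular}
\caption{In the first two rows $\epsilon$ bounds a squared residual. In the last three it bounds the optimality gaps of both levels, in units of $LR^2$.}\label{tab}
\end{table}

\subsection{Contribution}
For smooth coercive lower levels satisfying \eqref{eq:reg}, we prove three results. First, $\M$ has dimension exactly $n$, whatever $m$ is. Second, $\M$ can be explored at a cost independent of $m$, which yields a global solution of \eqref{eq:blo}. Third, the cost must be exponential in a power of the condition number. For the last result we construct lower levels with one upper-level variable, condition number polynomial in $N$, and $2^N$ isolated global minimizers. These functions have saddle points of index $N$, so the class is not limited to problems with $n$ directions of negative curvature.

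\section{Preliminaries}
\subsection{Assumptions and Definitions}
Write $z=(x,y)$, $r=\nabla_yg$ and $J=Dr=[\nabla^2_{yx}g\ \ \nabla^2_{yy}g]$. Then \eqref{eq:reg} reads $\|J^\top r\|\ge\sigma\|r\|$. Let $g^\star(x)=\min_yg(x,y)$. Norms are Euclidean or operator norms, $\B(p,t)$ is a closed ball, and $\B_t=\B(0,t)$. The origin is the starting point and need not be near $\M$.

\begin{assumption}[Upper-level Objective]\label{as:f}
$\nabla f$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Lower-level Objective]\label{as:g}
The function $g$ is $C^3$, with $\|\nabla^2g\|\le L$ and $\|\nabla^3g\|\le H$, and satisfies \eqref{eq:reg}. For each $x\in\R^n$, $g(x,y)\to\infty$ as $\|y\|\to\infty$. Finally, $(x,y)\in\B_R$ whenever $x\in\mathcal X$ and $y\in\mathcal Y^\star(x)$.
\end{assumption}
Enlarging $H$ if needed, we assume $HR\ge\sigma$ and set
\[
k:=L/\sigma,\qquad \kappa:=HLR/\sigma^2,\qquad\text{so that }1\le k\le\kappa .
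\]
We call $\kappa$ the \emph{condition number}. One \emph{oracle call} at $z$ returns $f,\nabla f,g,\nabla g$ and the product of $\nabla^2g(z)$ with one chosen vector. We use the solution concept customary in global bilevel optimization \cite{mitsos}.
\begin{definition}
A point $(x,y)$ is an \emph{$\epsilon$-solution} of \eqref{eq:blo} if $x\in\mathcal X$, $f(x,y)\le f^\star+\epsilon$ and $g(x,y)\le g^\star(x)+\epsilon$.
\end{definition}
\begin{remark}
Relative to \cite{source}, we add coercivity, the radius $R$ and joint smoothness of $g$ up to third order, and we drop the bounds on $\|\nabla f\|$ and $\|r\|$. The bound on $\|r\|$ cannot be kept. Under \eqref{eq:reg}, $\|r\|$ grows at least like $e^{\sigma^2t}$ along $\dot z=J^\top r$, so a bounded $r$ vanishes identically.
\end{remark}

\subsection{Gradient Flow of the Constraint}
The flow $\dot z=-J^\top r$ retracts space onto $\M$, by a classical argument of {\L}ojasiewicz (see \cite{bcr}). We also need to know how much it stretches curves.
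\begin{lemma}\label{lem:flow}
Under Assumption~\ref{as:g}, the flow from $z$ converges to a point $\pi(z)\in\M$ with $\|\pi(z)-z\|\le\|r(z)\|/\sigma$. The map $\pi$ multiplies the length of any curve in $\{\|r\|\le G\}$ by at most $e^{HG/\sigma^2}$. In particular, $\pi$ is a continuous retraction and $\M$ is contractible.
\end{lemma}
\begin{proof}See Appendix~\ref{app:flow}.\end{proof}

\section{Proposed Method}
We build a finite set $Z$ that comes within $2\eta$ of every point of $\M\cap\B_R$, and then compare function values. The search must pass through lower-level saddle points, since they connect the different branches of minimizers.

\textbf{Corrector:} From a point $q$, iterate $z\gets z-\gamma J(z)^\top r(z)$ with $\gamma=(L^2+H\|r(q)\|)^{-1}$ until $\|r(z)\|\le\sigma\eta/8$. Call the result $\Corr(q)$. This is the iteration of \cite{source} with $f\equiv0$ and their first choice of barrier, $\|\nabla h\|^2$.

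\textbf{Predictor:} Moving only $x$ fails at folds of $\M$, and trying all directions of $y$ would introduce a dependence on $m$. We use the $2n$ directions given by
\begin{equation}\label{eq:E}
E_z(u_1,u_2):=\big(2k\,u_1,\ \sigma^{-1}\nabla^2_{yx}g(z)\,u_2\big),\qquad u_1,u_2\in\R^n .
\end{equation}
Because $\nabla_{yy}^2g$ is symmetric, their projections span the tangent space of $\M$, even at folds. Fix a $\frac1{16k}$-net $U$ of the ball of radius $3$ in $\R^{2n}$, contained in that ball, with $|U|\le(97k)^{2n}$.

\textbf{Selection:} For $\phi\in\{f,g\}$, define the upper model
\[
\bar\phi(v):=\min_{z\in Z}\Big\{\phi(z)+\nabla\phi(z)^\top(v-z)+\tfrac L2\|v-z\|^2\Big\},
\]
and let $\bar g^\star(x):=\min_y\bar g(x,y)$. Algorithm~\ref{alg} gives the full method.

\begin{algorithm}[ht]
\caption{Global Bilevel Optimization via Exploration of the Stationary Set}\label{alg}
\begin{algorithmic}[1]
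\STATE \textbf{Input}: $\epsilon,L,H,\sigma,R$
\STATE \textbf{Initialization}: $\eta=\min\{\sigma/(1500k^4H),\sqrt{\epsilon/(8L)}\}$, $z_0=\Corr(0)$, $Z=\{z_0\}$
\WHILE{some $z\in Z$ is unmarked}
\FOR{$u\in U$}
\STATE $z'\gets\Corr(z+\eta E_zu)$
\STATE Add $z'$ to $Z$ if $\|z'\|\le4kR$ and $\dist(z',Z)>\eta$
\ENDFOR
\STATE Mark $z$
\ENDWHILE
\STATE \textbf{Return} a minimizer of $\bar f$ over $\{(x,y):x\in\mathcal X,\ \bar g(x,y)\le\bar g^\star(x)+\epsilon/2\}$
\end{algorithmic}
\end{algorithm}

\begin{remark}[Cost of the steps]
Each of $J^\top r$ and $E_zu$ takes one Hessian-vector product, and no matrix is inverted. The last line is an explicit problem built from $2|Z|$ quadratics and needs no further oracle calls. Our bounds count oracle calls only.
\end{remark}

\section{Convergence Analysis}
Condition \eqref{eq:reg} alone does not control the dimension of $\M$. For example, $g=\frac12(y_1-x_1)^2$ satisfies it, and then $\M$ is a hyperplane in $\R^{n+m}$. Our first result shows that coercivity leaves only one possible dimension.

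\begin{theorem}\label{thm:rigid}
Under Assumption~\ref{as:g}, $\|J(p)^\top v\|\ge\sigma\|v\|$ for all $p\in\M$ and $v\in\R^m$. Thus the constraints $\nabla_yg=0$ satisfy the linear independence constraint qualification at every feasible point, and $\M$ is a contractible manifold of dimension $n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rigid}.\end{proof}

The reason is topological. Excess dimensions would fiber the contractible set $\M$ by closed manifolds of stationary points, which is impossible. Once the dimension is known, Lemma~\ref{lem:flow} bounds how much of $\M$ fits in a ball.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:f} and~\ref{as:g} hold and $0<\epsilon\le LR^2$. For every $m$, Algorithm~\ref{alg} returns an $\epsilon$-solution of \eqref{eq:blo} after at most $C(n,\kappa)(LR^2/\epsilon)^{n/2}$ oracle calls, where
\[
C(1,\kappa)\le2^{\mathcal O(\kappa^2)},\qquad C(n,\kappa)\le2^{\,n2^{\mathcal O(\kappa^2)}},
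\]
and the implied constants are absolute.
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Gradient descent reaches $\M$ in a number of steps polynomial in $\kappa$, so one might expect a polynomial constant here too. The next theorem rules this out.

\begin{theorem}\label{thm:lower}
There are absolute constants $\alpha,\kappa_0>0$ with the following property. For all $n\ge1$ and $\kappa\ge\max\{n,\kappa_0\}$, some $g$ satisfies Assumption~\ref{as:g} with $\mathcal X=[-1,1]^n$, $m\le n\kappa$ and condition number at most $\kappa$, and is hard in this sense: if $0<\epsilon\le LR^2/\kappa^2$, any randomized algorithm that finds an $\epsilon$-solution with probability at least $1/2$ for every $f$ satisfying Assumption~\ref{as:f} needs at least
\[
2^{\,n\kappa^\alpha}(LR^2/\epsilon)^{n/2}
\]
oracle calls in the worst case.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

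An exponential cost is already present in the lower level alone.
\begin{corollary}\label{cor:lower}
There is an absolute constant $C$ such that the following holds for all $N\ge2$. Under Assumption~\ref{as:g} with $n=1$ and $m,\kappa\le N^C$, finding an $N^{-C}LR^2$-solution with probability at least $1/2$ needs at least $2^{N-1}-1$ oracle calls in the worst case, even if $f\equiv0$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\section{Conclusion}
For smooth coercive lower levels, the regularity condition of \cite{source} removes the lower-level dimension from the oracle complexity of global bilevel optimization. For each $n$ and each sufficiently large fixed $\kappa$, that complexity is $\Theta(\epsilon^{-n/2})$. For $n=1$ the best constant is $2^{\kappa^{\Theta(1)}}$. We have not determined the power of $\kappa$, and for $n\ge2$ we leave open whether the constant is singly or doubly exponential.

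\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
Off $\M$, the flow satisfies
\[
\tfrac d{dt}\|r\|=-\|J^\top r\|^2/\|r\|\le-\sigma\|\dot z\|\le-\sigma^2\|r\| .
\]
The trajectory therefore has length at most $\|r(z)\|/\sigma$, exists for all $t\ge0$, and converges to a point of $\M$. Moreover, $\int_0^\infty\|r\|\,dt\le\|r(z)\|/\sigma^2$. We have
\begin{equation}\label{eq:hess}
-H\|r\|I\preceq\tfrac12\nabla^2h=J^\top J+\textstyle\sum_ir_i\nabla^2r_i\preceq(L^2+H\|r\|)I .
\end{equation}
By the left inequality and Gr\"onwall's lemma, the derivative at $z$ of the time-$t$ map has norm at most $e^{H\|r(z)\|/\sigma^2}$ for every $t$. The resulting bound on lengths passes to the limit $t\to\infty$. Applied to segments, it shows that $\pi$ is locally Lipschitz. Finally, $\pi$ fixes $\M$, and a retract of $\R^{n+m}$ is contractible.\qed

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}
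We use \cite[Theorem 2.16 and Corollary 2.17]{rb}: if $\phi$ is $C^2$ and $\|\nabla\phi\|^2\ge2\mu(\phi-\min\phi)$ with $\mu>0$, then its minimizers form locally a $C^1$ submanifold with tangent space $\ker\nabla^2\phi$, and the nonzero eigenvalues of $\nabla^2\phi$ there are at least $\mu$.

Take $\phi=h/2$ and $\mu=\sigma^2$. Then $T_p\M=\ker J(p)$, and the nonzero singular values of $J(p)$ are at least $\sigma$. As $\M$ is connected, $J$ has constant rank $m-d$ on $\M$ for some $d\ge0$, and $\dim\M=n+d$. The manifold is $C^2$, because it locally coincides with the zero set of $m-d$ components of $r$ with independent gradients. It remains to show that $d=0$.

\textbf{Compact leaves.} Define $\Pi:\M\to\R^{2n}$ by $\Pi(z)=(x,\nabla_xg(z))$. A vector $(a,b)$ is tangent to $\M$ and annihilated by $D\Pi$ exactly when $a=0$, $\nabla^2_{yy}g\,b=0$ and $(\nabla^2_{yx}g)^\top b=0$. By symmetry of $\nabla_{yy}^2g$, this says $\ker D\Pi=\{0\}\times\ker J^\top$, which has dimension $d$. So $\Pi$ has constant rank $n$.

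Call the connected components of the level sets of $\Pi$ \emph{leaves}. They are closed sets and $C^2$ manifolds of dimension $d$ without boundary. On a leaf $x$ is constant and $\nabla_yg=0$, so $g$ is constant. By coercivity, every leaf is compact.

\textbf{The leaves form a fiber bundle.} Fix a leaf $\Sigma$. By the constant rank theorem, $\Pi$ maps a neighborhood of each $p\in\Sigma$ onto an $n$-dimensional submanifold. Its tangent space at the point $\Pi(\Sigma)$ equals $\operatorname{im}D\Pi(q)$ for all $q\in\Sigma$ near $p$. Hence $\operatorname{im}D\Pi$ is one fixed subspace $\mathcal V$ along $\Sigma$.

Let $P_{\mathcal V}$ be the orthogonal projection onto $\mathcal V$, and let $P_\Sigma$ be the nearest-point projection onto $\Sigma$. The $C^1$ map $(P_\Sigma,P_{\mathcal V}\Pi)$ is injective on the compact set $\Sigma$ and has invertible derivative there. It therefore maps arbitrarily small neighborhoods of $\Sigma$ in $\M$ diffeomorphically onto products of $\Sigma$ with an open ball in $\mathcal V$.

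On such a neighborhood $\ker D\Pi\subseteq\ker D(P_{\mathcal V}\Pi)$, and both spaces have dimension $d$. So $\Pi$ is constant on each slice $\Sigma\times\{v\}$. The slice is then open and closed in a leaf, and so equals that leaf. Distinct leaves thus have disjoint product neighborhoods made of leaves. It follows that the leaf space $\mathcal L$ is a Hausdorff $n$-manifold and that $\M\to\mathcal L$ is a fiber bundle with fiber $\Sigma$.

\textbf{The Borel--Serre argument.} Since $\M$ is contractible and $\Sigma$ is connected, $\mathcal L$ is simply connected. With $\mathbb Z_2$ coefficients, the Serre spectral sequence has second page $H_i(\mathcal L)\otimes H_j(\Sigma)$. Let $i_0\le n$ be the largest index with $H_{i_0}(\mathcal L)\ne0$. The top nonzero homology of $\Sigma$ is $H_d(\Sigma)=\mathbb Z_2$. All differentials into and out of position $(i_0,d)$ vanish, so $H_{i_0+d}(\M)\ne0$. Contractibility gives $i_0+d=0$.\qed

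\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{lemma}\label{lem:corr}
Each step of the corrector started at $q$ multiplies $h$ by at most $1-\gamma\sigma^2$. The polygon through its iterates lies in $\{\|r\|\le\|r(q)\|\}$ and has length at most $2\|r(q)\|/\sigma$.
\end{lemma}
\begin{proof}
Let $z$ be an iterate in this sublevel set and $\xi=J(z)^\top r(z)\neq0$. By \eqref{eq:hess},
\[
h(z-t\xi)\le h(z)-(2t-t^2/\gamma)\|\xi\|^2
\]
as long as the segment stays in the set. The right side is below $h(z)$ for $0<t\le\gamma$, so the segment cannot leave by time $\gamma$. For the next iterate $z^+$ we obtain
\[
h(z)-h(z^+)\ge\gamma\|\xi\|^2\ge\sigma\|r(z)\|\|z^+-z\|\ge\gamma\sigma^2h(z).
\]
Dividing by $\|r(z)\|+\|r(z^+)\|\le2\|r(z)\|$ gives $\|r(z)\|-\|r(z^+)\|\ge\frac\sigma2\|z^+-z\|$, which telescopes.
\end{proof}

\begin{lemma}\label{lem:pred}
If $p\in\M$ and $\|z-p\|\le3\eta$, then $\|\Corr(z+\eta E_zu)-p\|\le\eta$ for some $u\in U$.
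\end{lemma}
\begin{proof}
Let $P$ be the orthogonal projection onto $T=\ker J(p)$. For $(a,b)\in T$ we have $\nabla^2_{yy}g\,b=-\nabla^2_{yx}g\,a$, so Theorem~\ref{thm:rigid} gives
\[
\sigma^2\|b\|^2\le\|(\nabla^2_{yx}g)^\top b\|^2+\|\nabla^2_{yy}g\,b\|^2\le\|(\nabla^2_{yx}g)^\top b\|^2+L^2\|a\|^2 .
\]
By \eqref{eq:E}, $\|E_p^\top(a,b)\|\ge\|(a,b)\|$. Hence $PE_p:\R^{2n}\to T$ has a right inverse of norm at most $1$, and $\eta PE_pu^*=P(p-z)$ for some $\|u^*\|\le3$.

Choose $u\in U$ within $\frac1{16k}$ of $u^*$, and put $q=z+\eta E_zu$ and $q'=\Corr(q)$. Since $\|E_p\|,\|E_z\|\le2k$ and $\|E_z-E_p\|\le3H\eta/\sigma$,
\[
\|P(q-p)\|\le\eta/8+9H\eta^2/\sigma,\qquad\|q-p\|\le9k\eta .
\]
Thus $\|r(q)\|\le9kL\eta$. By Lemma~\ref{lem:corr}, the corrector path has length at most $18k^2\eta$ and stays within $\varrho:=27k^2\eta$ of $p$. As $PJ(p)^\top=0$, each iterate $v$ satisfies
\[
\|PJ(v)^\top r(v)\|\le H\varrho\|r(v)\|\le(H\varrho/\sigma)\|J(v)^\top r(v)\| .
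\]
Summing over the steps gives $\|P(q'-q)\|\le H\varrho^2/\sigma$. Taylor's formula gives
\[
\sigma\|(I-P)(q'-p)\|\le\|J(p)(q'-p)\|\le\sigma\eta/8+H\varrho^2/2 .
\]
Altogether, $\|q'-p\|\le\eta/4+1103k^4H\eta^2/\sigma\le\eta$.
\end{proof}

\textbf{Size of $Z$.} Let $\ell=\sigma/H$, so that $\eta\le\ell\le R$ and $kR=\kappa\ell$. The map $\pi$ moves each point of $Z$ by at most $\eta/8$. Hence $\pi(Z)$ consists of $|Z|$ points of $\M\cap\B_{5kR}$ at mutual distances at least $3\eta/4$. On the segment between two of them, $\|r\|\le5kLR$. By Lemma~\ref{lem:flow}, they are joined in $\M$ by a curve of length at most
\[
D:=10kR\,e^{5k\kappa}\le10\kappa e^{5\kappa^2}\ell .
\]
If $n=1$, then $\M$ is homeomorphic to a line. All of $\pi(Z)$ lies on the arc between its two extreme points, so $|Z|\le1+4D/(3\eta)$.

For general $n$, let $p\in\M$ and $q,q'\in\M\cap\B(p,\ell/2)$. From $r(q)=r(q')$ we get $\|J(p)(q-q')\|\le\frac\sigma2\|q-q'\|$. The projection of $q-q'$ onto $T_p\M$ therefore has norm at least $\frac12\|q-q'\|$. Comparing volumes in $T_p\M$, an $s$-separated subset of $\M\cap\B(p,\ell/2)$ has at most $(1+2\ell/s)^n$ points.

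In particular, $\M\cap\B(p,\ell/2)$ is covered by $9^n$ balls of radius $\ell/4$ centered on $\M$. By induction on $j$, the points within path distance $j\ell/4$ of a given point of $\M$ are covered by $9^{nj}$ such balls: double the radii of the previous cover and cover each doubled ball again. Therefore
\[
|Z|\le9^{n\lceil4D/\ell\rceil}(1+3\ell/\eta)^n .
\]

\textbf{Number of calls.} Since $\M$ meets $\B_R$, we have $\|r(0)\|\le LR$. The first correction thus takes $\mathcal O(\kappa^2\log(8kR/\eta))$ calls. Each of the $|Z||U|$ later corrections starts with $\|r\|\le7kL\eta$ and takes $\mathcal O(k^2\log(2k))$ calls. Since $R/\eta\le1500\kappa^4\sqrt{LR^2/\epsilon}$, both complexity bounds follow.

\textbf{Coverage.} Consider the final set $Z$. If $p\in\M\cap\B_{3kR}$ and $\dist(p,Z)\le3\eta$, Lemma~\ref{lem:pred} shows that a candidate within $\eta$ of $p$ was generated. It lies in $\B_{4kR}$, so it was either added or within $\eta$ of $Z$. Thus $\dist(\cdot,Z)$ takes no value in $(2\eta,3\eta]$ on $\M\cap\B_{3kR}$.

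Now let $p\in\M\cap\B_R$. Follow the first corrector path backward from $z_0$ to $0$, and then the segment from $0$ to $p$. This curve lies in $\B_{2kR}\cap\{\|r\|\le LR\}$. Its image under $\pi$ joins $\pi(z_0)$ to $p$ within $\M\cap\B_{3kR}$. As $\dist(\pi(z_0),Z)\le\eta/8$, continuity gives $\dist(p,Z)\le2\eta$.

\textbf{The output.} For $\phi\in\{f,g\}$, smoothness gives $\phi\le\bar\phi\le\phi+L\dist(\cdot,Z)^2$. Every feasible point of \eqref{eq:blo} lies in $\M\cap\B_R$, where the error is at most $4L\eta^2\le\epsilon/2$. Hence $g^\star\le\bar g^\star\le g^\star+\epsilon/2$ on $\mathcal X$.

The feasible set of \eqref{eq:blo} is compact, so it contains an optimal point $z^\star=(x^\star,y^\star)$. This point satisfies $\bar g(z^\star)\le g^\star(x^\star)+\epsilon/2\le\bar g^\star(x^\star)+\epsilon/2$, so it belongs to the compact set in the last line of Algorithm~\ref{alg}. The output $(x,y)$ therefore exists and satisfies
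\[
f(x,y)\le\bar f(z^\star)\le f^\star+\epsilon/2,\qquad g(x,y)\le\bar g^\star(x)+\epsilon/2\le g^\star(x)+\epsilon .
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Fix $N\ge2$. We write $A\lesssim B$ if $A\le N^CB$ for an absolute constant $C$.
\begin{lemma}\label{lem:hard}
There is a $g$ satisfying Assumption~\ref{as:g} with $n=1$, $\mathcal X=[-1,1]$, $m=N+2N^3$ and $L,H,1/\sigma\lesssim1$, such that $\mathcal Y^\star(x)=\{\pm y_*\}^N\times\{0\}$ for all $x\in\mathcal X$.
\end{lemma}
We start from $N$ double wells under a common load, as in chains of bistable springs \cite{pt}, with nested switching ranges. We then find a weight that makes their squared gradient PL. Finally we realize the weight with auxiliary variables, using Nash's spirals \cite{nash}.

\begin{proof}
Fix a smooth even $\beta:\R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, vanishes outside $(-5,5)$, and has $|\beta'|\le1/3$.

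\textbf{Step 1: one double well.} Let $b$ be smooth, supported in $\{1<|y|<2\}$, and equal to $1$ near $\pm y_*$. For $|t|\le6$, put
\[
V(t,y)=\tfrac12y^2+2\beta(t)e^{-y^2/2}-ty\big[\beta(ay)-\beta(t/a)b(y)\big],\qquad\psi=\partial_yV .
\]
The second $y$-derivative of the last term is $\mathcal O(a)$. Fix an absolute $a\in(0,1/2]$ that makes it at most $1/2$ in absolute value. Then $\partial_y\psi\ge1/2$ whenever $|y|\ge1$ or $|t|\ge5$. For $|y|<1$ we have $\psi=y-t-2\beta(t)ye^{-y^2/2}$.

Call $(t,y)$ \emph{soft} if $|\partial_y\psi|<\delta$. For a sufficiently small absolute $\delta\in(0,a]$:
\begin{enumerate}
\item[(a)] at soft points, $|t|<5$, $|y|<1$, $|\psi|<8$ and $|\partial_t\psi|\ge1/2$;
\item[(b)] at soft points with $|t|\le\delta$, $|\psi|>\delta$;
\item[(c)] for $|t|\le\delta$, the global minimizers of $V(t,\cdot)$ are $\pm y_*$.
\end{enumerate}
Property (a) follows from the formula for $\psi$ and $|2ye^{-y^2/2}|<3/2$. Property (b) follows by compactness, since $\psi(0,\cdot)=W'$ has only simple zeros. For (c), when $|t|\le a$ the function $V(t,\cdot)$ equals $W$ on a fixed neighborhood of $\pm y_*$, and it converges uniformly to $W$ as $t\to0$.

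\textbf{Step 2: nested wells.} With $[s]_+=\max\{s,0\}$, define the smooth functions
\[
\tau_i(x)=\delta\tanh(x/N)+5\operatorname{sgn}(x)\Big(1-\beta\big(5[\,|x|-(N+1-i)]_+\big)\Big),\qquad g_0(x,y)=\sum_{i=1}^NV(\tau_i(x),y_i).
\]
Then $|\tau_i|\le\delta$ for $|x|\le N+1-i$, $|\tau_i|\ge5$ for $|x|\ge N+2-i$, and $\tau_i'\gtrsim1$ for $|x|\le N+1$. By (c), the minimizers of $g_0(x,\cdot)$ are $\{\pm y_*\}^N$ for $|x|\le1$.

In the rest of this proof, $z=(x,y)\in\R^{1+N}$ and $c=\nabla_yg_0$, so $c_i=\psi(\tau_i(x),y_i)$. The derivatives of $c$ of each fixed positive order are $\lesssim1$. Call the index $i$ soft at $z$ if $(\tau_i(x),y_i)$ is soft. We claim:
\begin{align}
&\text{if $i<j$ are both soft, then }|c_i|>\delta;\label{eq:nest}\\
&\text{if at most one soft index has $\lambda_i\ne0$, then }\big\|\textstyle\sum_i\lambda_i\nabla c_i\big\|\gtrsim\|\lambda\| .\label{eq:one}
\end{align}
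For \eqref{eq:nest}, softness of $j$ gives $|x|<N+2-j\le N+1-i$, so (b) applies to $i$. For \eqref{eq:one}, let $\xi$ denote the sum. Its $y_i$-component is $\lambda_i\partial_y\psi$, so $|\lambda_i|\le\|\xi\|/\delta$ unless $i$ is soft. A soft index $j$ has $|\partial_xc_j|\gtrsim1$ by (a), and the $x$-component of $\xi$ then gives $|\lambda_j|\lesssim\|\xi\|$.

\textbf{Step 3: a weighted squared residual.} Let $S_j=\sum_{i\le j}c_i^2$, $S=S_N$ and $\chi=\beta(S/(100N))$. For $K\ge1$, set
\[
p_l=\beta(5S_{l-1}/\delta^2)\,e^{-c_l^2/N},\qquad F=\chi^2\sum_{l=1}^Np_l^2,\qquad Q_0=\frac S{1+KSF}.
\]
We show that $\|\nabla Q_0\|\gtrsim\|c\|$ for some $K\lesssim1$. Regard $F$ as a function of $c_1^2,\dots,c_N^2$, and put $\mu_j=-\partial F/\partial(c_j^2)\ge0$. Then
\[
\nabla Q_0=\frac{2\xi}{(1+KSF)^2},\qquad\xi:=\sum_j(1+KS^2\mu_j)\,c_j\nabla c_j .
\]
Since $SF\le500N^2$, it suffices to show $\|\xi\|\gtrsim\|c\|$. There are three cases.

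If $S\le\delta^2$, at most one index is soft by \eqref{eq:nest}, and \eqref{eq:one} applies.

If $S\ge100N$, some $j$ has $|c_j|\ge\|c\|/\sqrt N\ge10$. By (a) it is not soft, so the $y_j$-component of $\xi$ has size at least $\delta|c_j|$.

If $\delta^2<S<100N$, then $\chi=1$ nearby. When $i<j$ are both soft, \eqref{eq:nest} gives $S_{j-1}>\delta^2$. All $p_l$ with $l\ge j$ then vanish nearby, so $\mu_j=0$. Hence \eqref{eq:one} applies to $\lambda_j=\mu_jc_j$. Let $l$ be the first index with $c_l^2\ge\delta^2/(5N)$. Then $S_{l-1}\le\delta^2/5$, so $\mu_l\ge2e^{-200}/N$. It follows that
\[
\big\|\textstyle\sum_j\mu_jc_j\nabla c_j\big\|\gtrsim1,\qquad\big\|\sum_jc_j\nabla c_j\big\|\lesssim1,
\]
with bounds independent of $K$. We fix $K\lesssim1$ large enough that $\|\xi\|\ge1\gtrsim\|c\|$ throughout this case.

\textbf{Step 4: realizing the weight.} For $\omega\ge1$, define
\[
A=\sqrt K\chi\,(c_jp_l)_{j,l}\in\R^{N^2},\qquad\Theta=\omega^{-1}(\cos\omega y_i,\sin\omega y_i)_{i}\in\R^{2N},\qquad\Phi=A\otimes\Theta,\qquad B=D_y\Phi .
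\]
The map $A$ vanishes for $S\ge500N$ and satisfies $\|A\|^2=KSF$. Its values and its derivatives of each fixed order are $\lesssim1$. Since $\|\Theta\|^2=N/\omega^2$ is constant and $(D_y\Theta)^\top D_y\Theta=I$,
\[
I+B^\top B=(1+KSF)I+N\omega^{-2}(D_yA)^\top D_yA .
\]
The matrix $(I+B^\top B)^{-1}-(1+KSF)^{-1}I$ and its first derivative are therefore $\lesssim\omega^{-2}$, uniformly in $\omega$, and vanish for $S>500N$. So $Q:=c^\top(I+B^\top B)^{-1}c$ satisfies $\|\nabla Q-\nabla Q_0\|\lesssim\omega^{-2}\|c\|$. Fix $\omega\lesssim1$ large enough that
\begin{equation}\label{eq:Q}
\|\nabla Q\|\gtrsim\|c\|\qquad\text{and}\qquad\|\Phi\|\le1 .
\end{equation}

\textbf{Step 5: the lower level.} For $\Lambda\ge3$, let $\vartheta(t)=\int_0^t\beta(t'/\Lambda)\,dt'$ and $s(w)=\vartheta(\|w\|)w/\|w\|$ on $\R^{2N^3}$. The map $s$ is the identity for $\|w\|\le\Lambda$. It satisfies $\|s(w)\|\le\min\{\|w\|,5\Lambda\}$, $\|Ds\|\le1$, and $\|D^js\|=\mathcal O(\Lambda^{1-j})$ for $j=2,3$. With lower-level variable $(y,w)$, define
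\[
g(x,y,w)=g_0(z)+\tfrac12\|w\|^2-s(w)^\top\Phi(z)+\tfrac12\|\Phi(z)\|^2 .
\]
This function is coercive in $(y,w)$, and $L,H\lesssim1$ provided $\Lambda\lesssim1$. The difference $g-g_0$ equals $\frac12\|w-\Phi\|^2$ for $\|w\|\le\Lambda$ and is positive otherwise. As $\Phi=0$ wherever $c=0$, the minimizers are as claimed. It remains to prove $\|\nabla h\|\gtrsim\sqrt h$, where
\[
h=\|w-Ds(w)^\top\Phi\|^2+\|c+B^\top\Phi-B^\top s(w)\|^2 .
\]

If $S>500N$, then locally $h=\|w\|^2+Q$ with $Q=\|c\|^2$, and \eqref{eq:Q} suffices.

If $S\le500N$ and $\|w\|\ge\Lambda$, write $w=t\theta$ with $\|\theta\|=1$ and differentiate in $t$. The first term of $h$ contributes at least $2(t-1)-\mathcal O(t/\Lambda)$. Since $\vartheta\ge0$ and $0\le\vartheta'\le1$, the second contributes at least $-2\|c+B^\top\Phi\|\|B\|$, whose size is $\lesssim1$ independently of $\Lambda$. Fix $\Lambda\lesssim1$ large enough that $\partial_th\ge t$ in this region. As $\sqrt h\lesssim t$, the claim follows.

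If $S\le500N$ and $\|w\|<\Lambda$, put $v=w-\Phi$ and complete the square:
\[
h=\|v\|^2+\|c-B^\top v\|^2=Q(z)+\zeta^\top(I+BB^\top)\zeta,\qquad\zeta:=v-(I+BB^\top)^{-1}Bc .
\]
The change of variables $(z,w)\mapsto(z,\zeta)$ and its inverse have derivatives $\lesssim1$, so we may work in the new variables. Here $\|\zeta\|\lesssim1$ and $\|\nabla_\zeta h\|\ge2\|\zeta\|$. By \eqref{eq:Q},
\[
\|c\|\lesssim\|\nabla Q\|\lesssim\|\nabla_zh\|+\|\zeta\|^2\lesssim\|\nabla h\| .
\]
Hence $\sqrt h\lesssim\|c\|+\|\zeta\|\lesssim\|\nabla h\|$.
\end{proof}

\textbf{The hard instance.} Sum $n$ copies of the function of Lemma~\ref{lem:hard} on disjoint variables. The constants $L,H,\sigma$ are unchanged, and we may take $R=\sqrt{3nN}$. The condition number is at most $\sqrt n\,N^{C}$ for an absolute $C\ge3$. Choose $N=\lfloor\kappa^{1/(2C)}\rfloor$. For $\kappa\ge\max\{n,\kappa_0\}$ with $\kappa_0$ large, the condition number is at most $\kappa$, we have $m\le n\kappa$, and $\epsilon\le LR^2/\kappa^2$ implies $\rho:=4\sqrt{\epsilon/L}\le1$.

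Take a grid of spacing $2\rho$ in $\mathcal X$ with at least $\rho^{-n}$ points. Pair each grid point with each of its $2^{nN}$ lower-level minimizers. This gives feasible points $z_1,\dots,z_M$ whose open $\rho$-balls are disjoint, where
\[
M\ge2^{nN}\rho^{-n}=\Big(\frac{2^N}{\sqrt{48nN}}\Big)^n\Big(\frac{LR^2}\epsilon\Big)^{n/2}\ge4\cdot2^{\,n\kappa^\alpha}\Big(\frac{LR^2}\epsilon\Big)^{n/2}
\]
for $\alpha=1/(4C)$ and $\kappa_0$ large. The function $f_j(z)=-2\epsilon\,[1-\|z-z_j\|^2/\rho^2]_+^2$ has an $L$-Lipschitz gradient. Its bilevel optimal value is $-2\epsilon$, so every $\epsilon$-solution lies in the $j$th ball.

Fix the random seed of an algorithm with at most $T$ calls, and run it on $f\equiv0$. Its queries and output meet at most $T+1$ balls. For every other $j$, the run on $f_j$ is identical and fails. Averaging over $j$ and the seed gives $(T+1)/M\ge1/2$. Hence $T\ge M/2-1\ge M/4$.\qed

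\subsection{Proof of Corollary~\ref{cor:lower}}\label{app:cor}
Take $g$ from Lemma~\ref{lem:hard}, with minimizers $v_1,\dots,v_{2^N}$. The unit balls around them are disjoint. For $\theta>0$, put
\[
g_j(x,v)=g(x,v)-\theta\,\beta(5\|v-v_j\|^2).
\]
The corresponding $r_j$ and $J_j$ differ from $r$ and $J$ by $\mathcal O(\theta)$.

A point with $\|r\|\le\sigma^2/(2H)$ is within $\sigma/(2H)$ of $\M$ by Lemma~\ref{lem:flow}. Theorem~\ref{thm:rigid} then gives $\|J_j^\top r_j\|\ge(\sigma/2-\mathcal O(\theta))\|r_j\|$. At all other points,
\[
\|J_j^\top r_j\|\ge\sigma\|r\|-\mathcal O(\theta)(\|r\|+L+\theta).
\]
So for some $\theta\gtrsim1$, every $g_j$ satisfies \eqref{eq:reg} with constant $\sigma/4$, and satisfies Assumption~\ref{as:g} with common constants $L,H,R\lesssim1$.

On $\mathcal X$ we have $g_j^\star=g^\star-\theta$, so any $(\theta/2)$-solution has $\|v-v_j\|<1$. Elsewhere the oracles of $g_j$ and $g$ agree. The counting argument above gives $T+1\ge2^{N-1}$. Finally, $N^{-C}LR^2\le\theta/2$ for a sufficiently large absolute $C$.\qed

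\end{document}
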